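\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathscr{C}}
\newcommand{\Co}{\mathscr{C}^{\circ}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Implicit Disturbance Rejection Control Barrier Functions\\
for Bounded and H\"older-Driven Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reciprocal-compensated disturbance rejection control barrier functions
(rDRCBFs) enforce a constraint of any relative degree under unmatched
disturbances of unknown size. Their guarantee requires a bounded disturbance,
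covers only part of the safe set, and gives no bound on the control effort.
This paper introduces implicit DRCBFs (iDRCBFs) for constraints of uniform
relative degree and unconstrained inputs. One inequality, affine in the input,
keeps the state strictly safe under bounded disturbances, from every strictly
safe initial state and for as long as the solution exists. When the disturbance
coefficients in the barrier coordinates are constant, the design is optimal: for
any admissible prescribed bound on the effort as a function of the unknown
disturbance size, it works, up to an arbitrarily small margin, from every state
from which any causal controller does. When these coefficients are bounded, one
fixed filter also rejects all $L^\nu$ disturbances with $\nu>1$, and every other
disturbance whose accumulated effect is H\"older continuous. This includes white
noise with bounded It\^o correction and, for affine barrier coordinates, additive
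fractional noise of every Hurst index. The case $\nu=1$ is impossible in general
for locally Lipschitz state feedback.
\end{abstract}

\section{Introduction}

A control barrier function (CBF) turns a state constraint into an inequality on
the input, which a quadratic program can enforce online \cite{ames}. High-order
CBFs (HOCBFs) do the same when the constraint must be differentiated several
times before the input appears \cite{nguyen,xiao}. Both use a nominal model, and
a disturbance can invalidate either guarantee.

A known disturbance bound permits a worst-case design \cite{jankovic}, including
for high relative degree \cite{breeden,kim}. A known budget on the cumulative
disturbance can be used in the same way \cite{so}. Input-to-state safety
\cite{kolathaya}, extended to unmatched disturbances in \cite{cohen}, instead
allows a violation that grows with the disturbance.

Strict safety without a known bound is obtained from terms that blow up at the
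boundary. This mechanism underlies prescribed performance and funnel control
\cite{bechlioulis,berger}, the model-free CBFs of \cite{lanza}, and the reciprocal
resistance CBFs of \cite{rrcbf}. The closest result to ours is due to Wang, Xiao
and Zhang \cite[Theorem~2]{wxz}. Their rDRCBF inserts a reciprocal term at each
level of the HOCBF recursion. If the resulting inequality is feasible, it keeps
the constraint function positive under every bounded disturbance, matched or not,
provided that all functions in the recursion are initially positive. Related
compensation terms are used in \cite{shangguan}.

That theorem leaves three questions. First, its initial condition generally
excludes part of the safe set. The whole interior is certified in \cite{han}, but
for undisturbed systems. Second, it does not bound the control effort, and so
gives no indication of how far the design is from the best possible. Third, white
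noise is one of the motivations in \cite{wxz}, yet it is not a bounded signal.
Reciprocal CBFs can handle Brownian noise through It\^o calculus \cite{clark}, but
that argument does not extend to fractional or deterministic noise. Pathwise
positivity under H\"older noise is known for scalar equations with singular drift
\cite{hu,dinunno}, which corresponds to relative degree one.

This paper answers the three questions with a barrier in which the reciprocal
term is never differentiated. For each disturbance level, we predict the smallest
future value of the constraint when the disturbance may rise above that level. A
scalar implicit equation then selects the level from the current state. The
contributions are the following.
\begin{enumerate}
\item For any uniform relative degree and any locally Lipschitz disturbance
coefficients, the iDRCBF inequality is feasible at every strictly safe state.
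Under bounded disturbances it gives an explicit safety margin on the interval of
existence of the solution (Theorem~\ref{thm:bounded}).
\item For constant coefficients and any admissible gain, we determine, up to the
zero level set of one function, all initial states from which a causal controller
can be safe with effort below that gain. The iDRCBF filter attains this set up to
an arbitrarily small margin, with no loss in the gain (Theorem~\ref{thm:optimal}).
\item For bounded coefficients, one filter rejects every disturbance whose
accumulated effect is H\"older continuous, without knowing the exponent or the
constant (Theorem~\ref{thm:holder} and Corollary~\ref{cor:noise}). For constant
coefficients and disturbance relative degree one, its effort is optimal up to
logarithmic factors for all H\"older exponents at once
(Proposition~\ref{prop:exponent}).
\end{enumerate}

Several ingredients have earlier sources. The reciprocal stand-in for the unknown
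bound comes from \cite{wxz,rrcbf}. Worst-case prediction of a constraint is used
for CBFs in \cite{breeden} and is classical in linear differential games
\cite{pontryagin,krasovskii}. Nested sets indexed by an unknown disturbance level
were used by Ganebnyi, Kumkov and Patsko \cite{ganebnyi} in games with a fixed
terminal time. Defining a feedback through an implicit level goes back to Korobov
\cite{korobov}.

\emph{\textbf{Notations:}} The Euclidean norm and its induced matrix norm are
written $\norm{\cdot}$, and $\norm{d}_{[0,t]}$ is the essential supremum of
$\norm{d}$ on $[0,t]$. We write $\theta^+=\max\{\theta,0\}$, $e_i$ for the $i$th
unit vector, $\mathbf 1$ for the vector of ones, and $L_f$ for the Lie derivative
along $f$. The positive constants $c$ and $C$ may change from line to line.

\section{Preliminaries and problem formulation}

\subsection{High-order Control Barrier Function}

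Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+h(x)d,\qquad x\in\R^n,\ u\in\R^{n_u},\ d\in\R^{n_d},
\end{equation}
with $f,g,h$ locally Lipschitz. The constraint function $b$ defines
$\Cs=\{b\ge0\}$ and $\Co=\{b>0\}$. Fix $p_1,\dots,p_m\ge0$ and introduce the
nominal HOCBF functions
\[
\xi_1=b,\qquad \xi_{i+1}=L_f\xi_i+p_i\xi_i,\quad 1\le i<m.
\]
We call $\xi=(\xi_1,\dots,\xi_m)^\top$ the \emph{barrier coordinates}. Throughout,
$\xi$ is $C^2$ and $b$ has uniform input relative degree $m$. This means that
$L_g\xi_i=0$ on $\Cs$ for $i<m$, and $\beta:=L_g\xi_m\neq0$ on $\Co$.

The nominal HOCBF condition is $v\ge0$, where
\[
v=L_f\xi_m(x)+p_m\xi_m(x)+\beta(x)u.
\]
We call $v$ the \emph{effort}. If all $p_i$ vanish, it is the nominal $m$th
derivative of $b$, and for a chain of integrators it is then $u$ itself. All
effort bounds below are upper bounds on $v$.

Let $G=(\partial\xi/\partial x)h$ be the matrix of \emph{disturbance
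coefficients}. Let $A$ be the upper bidiagonal matrix with diagonal
$-p_1,\dots,-p_m$ and ones above it. Along a solution in $\Cs$, the function
$\xi(t)=\xi(x(t))$ satisfies
\begin{equation}\label{eq:chain}
\xi(t)=\xi(0)+\int_0^t\big(A\xi+e_mv\big)\,dt'+Z(t),
\end{equation}
where $Z(t)=\int_0^tG(x)d\,dt'$ is the \emph{accumulated effect} of the
disturbance. In Section~\ref{sec:rough}, $Z$ will only be continuous, with
$Z(0)=0$. The signal $v$ is always locally integrable.

Define the row vector $k(s)=(k_1(s),\dots,k_m(s))=e_1^\top e^{As}$ and
$K(\tau)=\int_0^\tau k_m(s)\,ds$.

\begin{lemma}\label{lem:k}
For $1\le j\le m$, the function $k_j$ is positive on $(0,\infty)$, and
$k_j(s)\sim s^{j-1}/(j-1)!$ as $s\downarrow0$. The ratios $k_j/k_m$ and $k_j/K$ are
nonincreasing on $(0,\infty)$, and $k_j/K\to0$ at infinity.
\end{lemma}

\begin{proof}
Put $k_{m+1}=K$ and $p_{m+1}=0$. Then $k_1=e^{-p_1s}$ and
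$k_{j+1}'=-p_{j+1}k_{j+1}+k_j$ with $k_{j+1}(0)=0$. Thus $k_j$ is the convolution
of the functions $e^{-p_is}1_{\{s\ge0\}}$, $i\le j$. This gives positivity, the
behavior at zero, and $K(\tau)\le\tau^m/m!$.

A convolution of log-concave functions is log-concave \cite{prekopa}. Hence
$k_j/k_{j+1}=(\log k_{j+1})'+p_{j+1}$ is positive and nonincreasing, and so is
every product of these ratios. Finally, the nonincreasing function $k_m/K=K'/K$
tends to zero, since otherwise $K$ would grow exponentially.
\end{proof}

Let $t_0\le t_1$, $\tau\ge0$ and $s(t)=t_1+\tau-t$. By \eqref{eq:chain}, the
function $k(s(t))(\xi(t)-Z(t))$ is absolutely continuous, with derivative
$k_m(s(t))v+k(s(t))AZ$. Integration gives the prediction identity
\begin{equation}\label{eq:pred}
k(\tau)\xi(t_1)=k(\tau+t_1-t_0)\xi(t_0)+\int_{t_0}^{t_1}k_m(s(t))v(t)\,dt
+\int_{t_0}^{t_1}k(s(t))\,dZ(t).
\end{equation}
For continuous $Z$, the last integral means
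\begin{equation}\label{eq:parts}
\int_{t_0}^{t_1}k(s(t))\,dZ(t)=\Big[k(s(t))Z(t)\Big]_{t_0}^{t_1}
+\int_{t_0}^{t_1}k(s(t))AZ(t)\,dt .
\end{equation}
It equals $\int k(s(t))\dot Z\,dt$ when $Z$ is absolutely continuous.

\subsection{Problem Formulation}

The design uses $h$ only through a pair $(\gamma,\eta)$ such that
\begin{equation}\label{eq:env}
\norm{k(s)G(x)}\le\eta(x)\gamma(s),\qquad s\ge0,\ x\in\Cs.
\end{equation}
Here $\gamma$ is continuous with $0\le\gamma\le C\norm{k}$, and $\eta\ge1$ is
locally Lipschitz. This places no restriction on the system, because
$\gamma=\norm{k}$ and $\eta=\max\{1,\norm{G}\}$ always qualify. If $G$ is bounded
on $\Cs$, one can take $\eta\equiv1$. If $G$ is constant, one can take
$\eta\equiv1$ and $\gamma=\norm{kG}$.

For $z\in\R^m$, let
$\norm{z}_\gamma=\inf\{a\ge0:|k(s)z|\le a\gamma(s)\text{ for all }s\ge0\}$. The
$k_j$ are linearly independent by Lemma~\ref{lem:k}, so this is a norm on the
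subspace where it is finite. In particular, $\norm{z}\le C\norm{z}_\gamma$.
Condition \eqref{eq:env} reads $\norm{G(x)d}_\gamma\le\eta(x)\norm{d}$.

A \emph{gain} is a function $U:\R\to\R$ that is nondecreasing, locally Lipschitz
and bounded below. For $M\ge0$, the value $U(M)$ is the effort allowed against
disturbances of size $M$.

\begin{problem}
Find a locally Lipschitz feedback on $\Co$, independent of $d$ and $x(0)$, that
keeps $b(x(t))>0$ for as large a class of disturbances as possible. Given a gain
$U$ and a level $\theta\ge0$, it should also satisfy
\begin{equation}\label{eq:budget}
v(t)\le U\big(\max\{\theta,\norm{d}_\infty\}\big)\quad\text{for almost all }t
\end{equation}
for every bounded $d$, from as many initial states as possible.
\end{problem}

\section{Implicit DRCBF}

\subsection{Motivating Example}\label{sec:acc}

In the adaptive cruise control (ACC) model of \cite{wxz}, let $\xi_1$ be the gap
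in excess of the safe distance, and let $\xi_2$ be the leader's speed minus the
follower's. With $p_1=p_2=0$, the model becomes
\begin{equation}\label{eq:acc}
\dot\xi_1=\xi_2+d_u,\qquad \dot\xi_2=v-d_m,
\end{equation}
where $v$ is the follower's nominal deceleration.

A disturbance of size $M$ consumes part of the gap before braking at the rate
$U(M)$ stops the approach. The disturbance can then increase and consume another
part, and this can be repeated. A controller that does not know the bound must
reserve enough distance for the whole sequence. The barrier below computes this
reserve.

\subsection{Implicit DRCBF}

For a gain $U$, a level $\theta\in\R$ and $s>0$, set
\[
w_\theta(s)=\sup_{M\ge\theta^+}\{M\gamma(s)-U(M)k_m(s)\}.
\]

\begin{definition}(Admissible gain)
A gain $U$ is \emph{admissible} if
\begin{enumerate}
\item[(U1)] $U(M)/M\to\infty$ as $M\to\infty$;
\item[(U2)] $\int_0^1w_0(s)\,ds<\infty$;
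\item[(U3)] there is $c_0>0$ such that $w_0(s)\le-c_0k_m(s)$ for all large $s$.
\end{enumerate}
\end{definition}

Admissible gains always exist (Remark~\ref{rem:design}), and we fix one. By
Lemma~\ref{lem:k}, $\gamma/k_m$ is bounded on $[\delta,\infty)$ for each
$\delta>0$. Together with (U1), (U2) and $-U(\theta^+)k_m\le w_\theta\le w_0$, this
shows that $w_\theta$ is integrable on bounded intervals.

A \emph{$\theta$-profile} on $(0,\tau]$ is a bounded measurable function
$M:(0,\tau]\to[\theta^+,\infty)$. When $\eta\equiv1$, we also require $M$ to be
nonincreasing. The argument of $M$ is the time to go, so a nonincreasing profile
describes a disturbance that grows in time. Define
\begin{align}
W_\theta(\tau)&=\sup_{\theta\text{-profiles }M}\int_0^\tau
\big(M(s)\gamma(s)-U(M(s))k_m(s)\big)\,ds\ \le\int_0^\tau w_\theta(s)\,ds,
\label{eq:W}\\
F_\theta(z,\tau)&=k(\tau)z-W_\theta(\tau),\qquad
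H_\theta(z)=\inf_{\tau\ge0}F_\theta(z,\tau).\label{eq:H}
\end{align}
Finally, let $\Gamma:(0,\infty)\to\R$ be a locally Lipschitz, strictly decreasing
bijection, for example $\Gamma(\sigma)=\varepsilon/\sigma-\sigma/\varepsilon$ with
$\varepsilon>0$. It plays the role of the reciprocal term.

\begin{lemma}\label{lem:H}
The following statements hold.
\begin{enumerate}
\item[(i)] $H_\theta(z)$ is finite, at most $z_1$, and continuous and
nondecreasing in $\theta$. It is Lipschitz in $z$ on bounded sets, uniformly in
$\theta$.
\item[(ii)] For every $\delta>0$ there is $C$ such that
$F_\theta(z,\tau)\ge1+\norm z$ whenever $\tau\ge\delta$ and
$\theta\ge C(1+\norm z)$. Moreover, $H_\theta(z)\to z_1$ as $\theta\to\infty$.
\item[(iii)] For every $x\in\Co$, the equation
\begin{equation}\label{eq:implicit}
\varphi=H_{\Gamma(\varphi)}(\xi(x))
\end{equation}
has a unique positive solution $\varphi(x)$. This solution is locally Lipschitz
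and satisfies $\varphi\le b$. For $\sigma>0$, one has $\varphi(x)\ge\sigma$ if and
only if $H_{\Gamma(\sigma)}(\xi(x))\ge\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Raising $\theta$ shrinks the set of profiles, which gives monotonicity. Also,
$F_\theta(z,0)=z_1$. Let $\norm z\le\rho$. By (U3),
$\int_0^\tau w_0\le C-c_0K(\tau)$, and by Lemma~\ref{lem:k},
$|k(\tau)z|\le C+\frac{c_0}{2}K(\tau)$. Therefore
\[
F_\theta(z,\tau)\ge\tfrac{c_0}2K(\tau)-C_\rho\qquad\text{for all }\theta,\tau.
\]
So $H_\theta(z)$ is finite, and the infimum in \eqref{eq:H} may be restricted to
$S=\{\tau:K(\tau)\le2(C_\rho+\rho)/c_0\}$. The vector $k$ is bounded on $S$,
because $\norm k\le CK$ on $[1,\infty)$. This proves the Lipschitz property in
$z$.

For $\theta\le\theta'$, replacing a $\theta$-profile $M$ by
$\max\{M,\theta'^+\}$ gives a $\theta'$-profile. Hence
\[
0\le W_\theta(\tau)-W_{\theta'}(\tau)\le\big(U(\theta'^+)-U(\theta^+)\big)K(\tau).
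\]
Since $K$ is bounded on $S$, continuity in $\theta$ follows.

(ii) We have $\gamma\le Ck_m$ on $[\delta/2,\infty)$. By (U1),
$w_\theta\le-\theta k_m$ on this interval for all large $\theta$. For
$\tau\ge\delta$, we also have $\norm{k(\tau)}\le CK(\tau)$ and
$K(\tau)-K(\delta/2)\ge cK(\tau)$, where $c=1-K(\delta/2)/K(\delta)>0$. Thus
\[
F_\theta(z,\tau)\ge(c\theta-C\norm z)K(\tau)-\int_0^{\delta/2}w_0(s)\,ds.
\]
As $K(\tau)\ge K(\delta)$, the first claim follows. It implies
\[
\liminf_{\theta\to\infty}H_\theta(z)\ge
\min_{0\le\tau\le\delta}\Big\{k(\tau)z-\int_0^\tau w_0(s)\,ds\Big\},
\]
and the right side tends to $z_1$ as $\delta\downarrow0$.

(iii) For $z_1>0$, let $\Psi(\sigma,z)=\sigma-H_{\Gamma(\sigma)}(z)$. By (i), it is
continuous in $\sigma$, and $\Psi(\sigma',z)-\Psi(\sigma,z)\ge\sigma'-\sigma$ for
$\sigma'\ge\sigma$. It tends to $-z_1$ as $\sigma\downarrow0$, and it is
nonnegative at $\sigma=z_1$. Hence it has exactly one zero, which lies in
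$(0,z_1]$, and the stated equivalence holds. If $\sigma$ and $\sigma'$ are the
zeros for $z$ and $z'$, then
\[
|\sigma-\sigma'|\le|\Psi(\sigma,z')|
=|H_{\Gamma(\sigma)}(z')-H_{\Gamma(\sigma)}(z)|.
\]
Local Lipschitz continuity now follows from (i).
\end{proof}

\begin{definition}(iDRCBF)
The solution $\varphi:\Co\to(0,\infty)$ of \eqref{eq:implicit} is the
\emph{implicit DRCBF} of $b$. The associated constraint on the input is
\begin{equation}\label{eq:cbf}
L_f\xi_m(x)+p_m\xi_m(x)+\beta(x)u\ \ge\ U\big(\eta(x)\Gamma(\varphi(x))\big).
\end{equation}
\end{definition}

Since $\beta\ne0$, this constraint is feasible at every point of $\Co$. It
contains no derivative of $\varphi$, $\Gamma$ or $h$. The next lemma is the basis
of all our safety results. Its remainder $R$ is needed only in
Section~\ref{sec:rough}.

\begin{lemma}\label{lem:exc}
Let $\theta\ge0$. Suppose that on $[t_0,t_1]$ a continuous path $x$ in $\Co$
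satisfies \eqref{eq:chain}, \eqref{eq:cbf} and $\Gamma(\varphi(x(t)))\ge\theta$.
Suppose also that $Z=Y+R$, where $R$ is continuous and $Y$ is absolutely
continuous with $\norm{\dot Y(t)}_\gamma\le\eta(x(t))\theta$ almost everywhere.
Then, for every $\tau\ge0$,
\[
F_\theta(\xi(t_1),\tau)\ge H_\theta(\xi(t_0))
+\int_{t_0}^{t_1}k(t_1+\tau-t)\,dR(t).
\]
\end{lemma}

\begin{proof}
Put $\tau'=\tau+t_1-t_0$ and $s=t_1+\tau-t$. Take any $\theta$-profile $M$ on
$(0,\tau]$, and extend it to $(\tau,\tau']$ by $M(s)=\eta(x(t))\theta$. The
extension is again a $\theta$-profile: it is bounded and at least $\theta$, and it
remains nonincreasing when $\eta\equiv1$.

For almost all $t\in[t_0,t_1]$, we have $v(t)\ge U(M(s))$ by \eqref{eq:cbf}, and
$k(s)\dot Y(t)\ge-M(s)\gamma(s)$. Substitution in \eqref{eq:pred} gives
\[
k(\tau)\xi(t_1)-\int_0^\tau\big(M\gamma-U(M)k_m\big)
\ge k(\tau')\xi(t_0)-\int_0^{\tau'}\big(M\gamma-U(M)k_m\big)
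+\int_{t_0}^{t_1}k\,dR.
\]
The first two terms on the right sum to at least
$F_\theta(\xi(t_0),\tau')\ge H_\theta(\xi(t_0))$. Taking the infimum over $M$ on
the left completes the proof.
\end{proof}

The following theorem shows that the reciprocal term never exceeds the larger of
its initial value and the size of the disturbance that has actually occurred.

\begin{thm}\label{thm:bounded}
Let $U$ be admissible and let $d$ be measurable and locally bounded. Let $x$ be a
solution of \eqref{eq:sys} on $[0,T)$, $T\le\infty$, with $x(0)\in\Co$, whose input
satisfies \eqref{eq:cbf} for almost all $t$ with $x(t)\in\Co$. Put
$\theta(t)=\max\{\Gamma(\varphi(x(0))),\norm d_{[0,t]}\}$. Then, for all
$t\in[0,T)$,
\begin{equation}\label{eq:main}
b(x(t))\ge\varphi(x(t))\ge\Gamma^{-1}(\theta(t))>0,\qquad
\Gamma(\varphi(x(t)))\le\theta(t).
\end{equation}
\end{thm}

\begin{proof}
Fix $t_1$ with $x([0,t_1])\subset\Co$. Put $\theta=\theta(t_1)\ge0$ and
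$\sigma=\Gamma^{-1}(\theta)$, so that $\varphi(x(0))\ge\sigma$. Suppose
$\varphi(x(t_1))<\sigma$, and let $t_0<t_1$ be the last time at which
$\varphi=\sigma$. Then $H_\theta(\xi(t_0))=\sigma$ by \eqref{eq:implicit}, and
$\Gamma(\varphi)\ge\theta$ on $[t_0,t_1]$.

By \eqref{eq:env}, Lemma~\ref{lem:exc} applies with $Y=Z$ and $R=0$. It gives
$H_\theta(\xi(t_1))\ge\sigma$. Lemma~\ref{lem:H}(iii) then yields
$\varphi(x(t_1))\ge\sigma$, a contradiction.

Thus \eqref{eq:main} holds until $b$ first vanishes. If this happened at some
$t_*<T$, continuity would give $b(x(t_*))\ge\Gamma^{-1}(\theta(t_*))>0$, which is
impossible.
\end{proof}

\subsection{Optimal Control with iDRCBF}

Let $u_{\rm n}$ be a locally Lipschitz nominal feedback, with effort
$v_{\rm n}(x)$. Minimizing $\norm{u-u_{\rm n}}^2$ subject to \eqref{eq:cbf} gives
the \emph{iDRCBF filter}
\begin{equation}\label{eq:filter}
u=u_{\rm n}+\frac{\beta^\top}{\norm\beta^2}
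\big(U(\eta\Gamma(\varphi))-v_{\rm n}\big)^+,\qquad
v=\max\{v_{\rm n},U(\eta\Gamma(\varphi))\}.
\end{equation}
It is locally Lipschitz on $\Co$. We call $\xi$ \emph{proper} if
$\norm{\xi(x)}\to\infty$ as $\norm x\to\infty$, as in the ACC model.

\begin{lemma}\label{lem:cont}
Let $\eta\equiv1$, let $v_{\rm n}$ be bounded above, and apply \eqref{eq:filter}.
Suppose that $Z$ and $1/\varphi$ are bounded on a bounded interval $[0,T)$. Then
$v$ and $\xi$ are bounded there. If $\xi$ is proper, $x$ stays in a compact subset
of $\Co$.
\end{lemma}

\begin{proof}
By \eqref{eq:filter},
$\inf U\le v\le\max\{\sup v_{\rm n},U(\Gamma(\inf\varphi))\}$. Gr\"onwall's
inequality applied to \eqref{eq:chain} bounds $\xi$. The last claim follows
because $b\ge\varphi$.
\end{proof}

For $\eta\equiv1$, $v_{\rm n}$ bounded above and $\xi$ proper,
Theorem~\ref{thm:bounded} and Lemma~\ref{lem:cont} show that the filtered solution
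exists for all $t\ge0$.

We now compare the filter with arbitrary controllers. A \emph{causal controller}
at $x_0$ assigns a locally integrable input to each bounded $d$, such that the
solution from $x_0$ exists on $[0,\infty)$. Two disturbances that agree on $[0,t]$
must receive inputs that agree on $[0,t]$. Such a controller may have memory, may
be tailored to $x_0$, and may measure the present value of $d$.

\begin{thm}\label{thm:optimal}
Let $G$ be constant, $\gamma=\norm{kG}$ and $\eta\equiv1$. Let $U$ be admissible,
$\theta\ge0$ and $x_0\in\Co$.
\begin{enumerate}
\item[(i)] If a causal controller at $x_0$ keeps $b\ge0$ and satisfies
\eqref{eq:budget} for every bounded $d$, then $H_\theta(\xi(x_0))\ge0$.
\item[(ii)] Let $\varepsilon>0$, $\Gamma(\varepsilon)=0$ and $v_{\rm n}\le U(0)$.
If $H_\theta(\xi(x_0))\ge\varepsilon$, then the filter \eqref{eq:filter} keeps
$b>0$ and satisfies \eqref{eq:budget} for every bounded $d$, on the whole interval
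of existence. This interval is $[0,\infty)$ if $\xi$ is proper.
\end{enumerate}
The filter in (ii) depends on neither $\theta$ nor $x_0$.
\end{thm}

\begin{proof}
(i) Fix $\tau>0$ and a $\theta$-profile $M$ on $(0,\tau]$. Let
$a(s)=(k(s)G)^\top/\gamma(s)$ where $\gamma(s)>0$, and $a(s)=0$ elsewhere. Consider
the bounded disturbance
\[
d(t)=-M(\tau-t)\,a(\tau-t)\quad(0\le t<\tau),\qquad d(t)=0\quad(t\ge\tau).
\]
Since $M$ is nonincreasing, the truncation of $d$ to $[0,t']$ has norm at most
$M(\tau-t')$ for each $t'<\tau$. Apply \eqref{eq:budget} to this truncation.
Causality and $M\ge\theta$ give $v(t)\le U(M(\tau-t'))$ for almost all $t\le t'$.

Now let $t'\downarrow t$ through rational values. A monotone function is
continuous outside a countable set, so $v(t)\le U(M(\tau-t))$ for almost all
$t<\tau$. Identity \eqref{eq:pred} on $[0,\tau]$, with zero prediction horizon,
yields
\[
0\le b(x(\tau))\le k(\tau)\xi(x_0)-\int_0^\tau\big(M\gamma-U(M)k_m\big)\,ds.
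\]
Taking the infimum over $M$ and $\tau$ proves (i).

(ii) Put $\sigma=\Gamma^{-1}(\theta)\le\varepsilon$. Then
$H_{\Gamma(\sigma)}(\xi(x_0))\ge\sigma$, so Lemma~\ref{lem:H}(iii) gives
$\Gamma(\varphi(x_0))\le\theta$. By Theorem~\ref{thm:bounded}, $b>0$ and
$\Gamma(\varphi)\le\max\{\theta,\norm d_\infty\}$ along the solution. Inequality
\eqref{eq:budget} follows from \eqref{eq:filter}, and global existence follows
from Lemma~\ref{lem:cont}.
\end{proof}

Since $\varepsilon$ is arbitrary, the only states left undecided are those with
$H_\theta(\xi(x_0))=0$.

\begin{remark}\label{rem:design}
(\textbf{Choosing the gain})
Under (U1), condition (U3) is met by adding a large constant $U_0$ to $U$, because
$\gamma/k_m$ is bounded on $[1,\infty)$. We give two families that satisfy (U2).

If $\gamma(s)=O(s^{r-1})$ at zero with $1\le r\le m$, as for disturbance relative
degree $r$, take $U(M)=U_0+\lambda M^\nu$ with $\lambda>0$ and $\nu>m/r$. Then
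$w_0=C\gamma^{\nu/(\nu-1)}k_m^{-1/(\nu-1)}-U_0k_m$, which is integrable at zero
because $\nu r>m$.

For any $\gamma$, one can take
\begin{equation}\label{eq:Ulog}
U(M)=U_0+M^m\log^m(e+M),\qquad M\ge0.
\end{equation}
For $m=1$, $w_0$ is then bounded on $(0,1]$. For $m\ge2$ and $s\le1$, the
expression $M\gamma-U(M)k_m$ is positive only if
$M^{m-1}\log^m(e+M)\le Cs^{1-m}$. Treating $M\le s^{-1/2}$ and $M>s^{-1/2}$
separately gives $w_0(s)\le Cs^{-1/2}+Cs^{-1}(\log(e/s))^{-m/(m-1)}$, which is
integrable.

The values of $U$ on the negative axis do not affect $H_\theta$. They can be made
as negative as desired, which relaxes \eqref{eq:cbf} where $\Gamma(\varphi)<0$.
\end{remark}

\begin{remark}\label{rem:compute}
(\textbf{Evaluating the barrier})
The function $W_\theta(\tau)$ does not depend on the state. If $\eta\not\equiv1$,
or if $\gamma/k_m$ is nonincreasing, then equality holds in \eqref{eq:W}. To see
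this, note that the largest maximizer of $M\mapsto My-U(M)$ on $[\theta^+,N]$ is
nondecreasing in $y$. Evaluating it at $y=\gamma(s)/k_m(s)$ gives a profile, and
monotone convergence as $N\to\infty$ gives the equality. By Lemma~\ref{lem:k},
$\norm{kG}/k_m$ is nonincreasing whenever $GG^\top$ has nonnegative entries.
Evaluating $\varphi$ requires a scalar minimization inside a monotone root search,
whereas the rDRCBF is given by explicit formulas.
\end{remark}

\begin{remark}
(\textbf{Scope of the guarantee})
For unbounded $G$, Theorem~\ref{thm:bounded} does not exclude finite escape, and
the weight $\eta$ in \eqref{eq:cbf} can itself cause it. The proof in \cite{wxz}
does not exclude finite escape either, and no result can do so in the generality
of Theorem~\ref{thm:bounded}. For $\dot x_1=x_2+(1+x_2^2)d$, $\dot x_2=u$, $b=x_1$
and $d\equiv-1$, every input gives $\dot b\le-3/4$. Also, \cite{wxz} assumes
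feasibility of its inequality, which leaves room for zeros of $\beta$. At such
points \eqref{eq:cbf} need not be feasible.
\end{remark}

\section{Rejection of Unbounded Disturbances}\label{sec:rough}

We now drop the boundedness of $d$ and keep the same inequality \eqref{eq:cbf}.
The accumulated effect $Z$ is split into a Lipschitz part, which the barrier
rejects as before, and a uniformly small remainder. This splitting is used only in
the proof.

\subsection{Safety under a Modulus of Continuity}

\begin{thm}\label{thm:modulus}
Let $U$ be admissible and $T<\infty$. There is a constant $C_T>0$, depending only
on $T$ and on $(A,\gamma,U,\Gamma)$, with the following property. Let
$x:[0,T)\to\Co$ be continuous and satisfy \eqref{eq:chain} and \eqref{eq:cbf}.
Suppose that
\[
\norm{Z(t)-Z(t')}_\gamma\le\omega(|t-t'|),\qquad t,t'\in[0,T),
\]
where $\omega$ is nondecreasing and $\omega(0+)=0$. If $\theta$ and $\delta>0$
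satisfy
\begin{equation}\label{eq:theta}
\theta\ge\max\Big\{\Gamma(\varphi(x(0))),\ C_T\big(1+\norm{\xi(0)}+\omega(T)\big),
\ \frac{\omega(\delta)}\delta\Big\},
\end{equation}
then
\[
b(x(t))\ge\varphi(x(t))\ge\Gamma^{-1}(\theta)-C_T\,\omega(\delta),\qquad 0\le t<T.
\]
\end{thm}

\begin{proof}
Put $\sigma=\Gamma^{-1}(\theta)$. We take $C_T\ge\Gamma(1)$, so that $\sigma\le1$.

We first treat prediction horizons $\tau\ge1$. Equation \eqref{eq:chain} gives
\[
\xi(t)=e^{At}\xi(0)+Z(t)+\int_0^te^{A(t-t')}\big(e_mv(t')+AZ(t')\big)\,dt'.
\]
The entries of $e^{At}$ are nonnegative, $v\ge\inf U$, and $\norm Z\le C\omega(T)$.
Hence every component of $\xi(t)$ is at least $-\rho$, where
$\rho=C(1+\norm{\xi(0)}+\omega(T))$. Since $k\ge0$, Lemma~\ref{lem:H}(ii) and
\eqref{eq:theta} give, for $C_T$ large enough,
\begin{equation}\label{eq:long}
F_\theta(\xi(t),\tau)\ge F_\theta(-\rho\mathbf 1,\tau)\ge1\ge\sigma,
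\qquad \tau\ge1,\ t<T.
\end{equation}

Next, extend $Z$ continuously to $T$ and by a constant beyond $T$. Set
\[
Y(t)=\frac1\delta\int_t^{t+\delta}Z(t')\,dt',\qquad R=Z-Y.
\]
Then $\norm{\dot Y}_\gamma\le\omega(\delta)/\delta\le\theta$ and
$\norm R_\gamma\le\omega(\delta)$.

Fix $t_1<T$. If $\varphi(x(t_1))\ge\sigma$, there is nothing to prove. Otherwise,
let $t_0<t_1$ be the last time at which $\varphi=\sigma$. It exists because
$\varphi(x(0))\ge\sigma$. Then $H_\theta(\xi(t_0))=\sigma$, and
$\Gamma(\varphi)\ge\theta$ on $[t_0,t_1]$. For $\tau\le1$, formula \eqref{eq:parts}
involves $k$ only on $[0,T+1]$. After enlarging $C_T$, it gives
\[
\Big|\int_{t_0}^{t_1}k(t_1+\tau-t)\,dR(t)\Big|\le C_T\,\omega(\delta).
\]
By Lemma~\ref{lem:exc}, $F_\theta(\xi(t_1),\tau)\ge\sigma-C_T\omega(\delta)$ for
$\tau\le1$. Combining this with \eqref{eq:long} and the monotonicity of $H_\theta$
in $\theta$, we obtain
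\[
\varphi(x(t_1))=H_{\Gamma(\varphi(x(t_1)))}(\xi(t_1))\ge H_\theta(\xi(t_1))
\ge\sigma-C_T\,\omega(\delta).\qedhere
\]
\end{proof}

One choice of $\Gamma$ serves all H\"older exponents. For $\varepsilon>0$, let
\begin{equation}\label{eq:Gexp}
\Gamma(\sigma)=e^{\varepsilon/\sigma}-e\,\sigma/\varepsilon.
\end{equation}
Since $\Gamma(\varepsilon)=0$, this choice is also allowed in
Theorem~\ref{thm:optimal}(ii).

\begin{thm}\label{thm:holder}
In Theorem~\ref{thm:modulus}, let $\Gamma$ be given by \eqref{eq:Gexp}, and let
$\omega(\delta)=L\delta^\alpha$ with $0<\alpha\le1$ and $L\ge e$. Then, on $[0,T)$,
\[
b\ge\varphi\ge\frac{c}{\log L},\qquad \Gamma(\varphi)\le C\,(L\log^2L)^{1/\alpha}.
\]
If, in addition, $\eta\equiv1$ and $U$ is given by \eqref{eq:Ulog}, the filter
\eqref{eq:filter} satisfies
\begin{equation}\label{eq:effort}
v\le\max\big\{v_{\rm n},\ C\,(L\log^3L)^{m/\alpha}\big\}.
\end{equation}
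The constants depend on $\alpha$, $T$, $x(0)$ and the design, but not on $L$.
\end{thm}

\begin{proof}
Define $\ell$ by $e^\ell=\Lambda(L\log^2L)^{1/\alpha}$, where $\Lambda\ge e^2$ will
be chosen below. Then $2\le\ell\le(\log\Lambda+3/\alpha)\log L$. Put
$\theta=\Gamma(\varepsilon/\ell)\ge e^\ell/2$, and define $\delta$ by
$C_T\omega(\delta)=\varepsilon/(\ell(\ell+1))$. We have
\[
\frac{\omega(\delta)}\delta=L^{1/\alpha}\omega(\delta)^{1-1/\alpha}
\le C(L\ell^2)^{1/\alpha}
\le C(\log\Lambda+3/\alpha)^{2/\alpha}(L\log^2L)^{1/\alpha},
\]
with $C$ independent of $\Lambda$ and $L$. For large $\Lambda$, independent of $L$,
the right side is at most $e^\ell/2$. The other two conditions in \eqref{eq:theta}
also hold for large $\Lambda$, because $\theta\ge\Lambda L/2$.

Theorem~\ref{thm:modulus} now gives
\[
\varphi\ge\frac\varepsilon\ell-\frac\varepsilon{\ell(\ell+1)}
=\frac\varepsilon{\ell+1},\qquad\text{so}\qquad \Gamma(\varphi)\le e^{\ell+1}.
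\]
This proves the first two bounds. Inequality \eqref{eq:effort} follows from
$U(e^{\ell+1})\le Ce^{m\ell}\ell^m$.
\end{proof}

\begin{cor}\label{cor:noise}
Let $G$ be bounded on $\Cs$ and let \eqref{eq:env} hold with $\eta\equiv1$. Apply
the filter \eqref{eq:filter} with an admissible gain and with $\Gamma$ from
\eqref{eq:Gexp}. Let $x(0)\in\Co$, and consider any of the following cases.
\begin{enumerate}
\item[(a)] $d\in L^\nu_{\rm loc}$ for some $\nu>1$.
\item[(b)] $h$ is constant, $\xi$ is affine, and
$x(t)=x(0)+\int_0^t(f+gu)\,dt'+hB(t)$, where $B$ is any locally H\"older path with
$B(0)=0$. This covers almost every path of a fractional Brownian motion with any
Hurst index.
\item[(c)] $dx=(f+gu)\,dt+h\,dB$ is an It\^o equation driven by a Brownian motion,
and the correction $\iota$, with components
$\iota_j=\frac12\operatorname{tr}(h^\top\nabla^2\xi_j\,h)$, satisfies
$\sup_{\Co}\norm\iota_\gamma<\infty$.
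\end{enumerate}
Then $b(x(t))$ is bounded away from zero on every bounded part of the interval of
existence. If $v_{\rm n}$ is bounded above and $\xi$ is proper, this interval is
$[0,\infty)$. In case (c), both statements hold almost surely.
\end{cor}

\begin{proof}
The closed-loop coefficients are locally Lipschitz on $\Co$. In each case there is
therefore a maximal solution in $\Co$, and it leaves every compact subset of $\Co$
if its lifetime is finite. By Theorem~\ref{thm:holder} and Lemma~\ref{lem:cont},
it suffices to show that \eqref{eq:chain} holds with a $Z$ that is H\"older in
$\norm\cdot_\gamma$ on each bounded part $[0,T)$ of the interval of existence.

In case (a), H\"older's inequality gives
$\norm{Z(t)-Z(t')}_\gamma\le\norm d_{L^\nu(0,T)}|t-t'|^{1-1/\nu}$. In case (b),
$Z=GB$. In case (c), It\^o's formula gives $Z=\int G\,dB+\int\iota\,dt$, which takes
values in the subspace where $\norm\cdot_\gamma$ is finite. Extend both integrands
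by zero after the lifetime. They are bounded, so the Burkholder--Davis--Gundy
inequality gives $\mathbb E\norm{Z(t)-Z(t')}^4\le C|t-t'|^2$ on bounded intervals.
By Kolmogorov's continuity criterion, $Z$ is almost surely locally H\"older
\cite{karatzas}.
\end{proof}

When $\gamma$ is a positive multiple of $\norm k$, the condition in (c) only says
that $\iota$ is bounded.

\begin{remark}
(\textbf{Choosing the reciprocal term})
Any single modulus can be handled, however rough. Let $\omega_0$ be continuous and
strictly increasing with $\omega_0(0)=0$. Choose $\Gamma$ such that
$\Gamma(\sigma)\ge1/\omega_0^{-1}(\sigma^2)$ for small $\sigma$. If
$\omega=L\omega_0$ with $L$ unknown, put $\sigma=2C_T\omega(\delta)$ and
$\theta=\Gamma(\sigma)$. For small $\delta$ we have $\sigma^2\le\omega_0(\delta)$,
and hence $\theta\ge1/\delta$. Thus \eqref{eq:theta} holds for small $\delta$, and
Theorem~\ref{thm:modulus} gives $\varphi\ge\sigma/2$.
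\end{remark}

\subsection{Limits of Disturbance Rejection}

The exponent $m/\alpha$ in \eqref{eq:effort} cannot be lowered in general, even by
a controller that knows the disturbance in advance.

\begin{prop}\label{prop:exponent}
Let $G$ be constant with first row $G_1\ne0$, and let $\gamma=\norm{kG}$. Fix
$x(0)\in\Co$, $T>0$ and $0<\alpha\le1$. For all large $L$ there is a bounded $d$
with $\norm{Z(t)-Z(t')}_\gamma\le L|t-t'|^\alpha$ such that every input keeping
$b\ge0$ on $[0,T]$ has $\operatorname{ess\,sup}_{[0,T]}v\ge cL^{m/\alpha}$.
\end{prop}

\begin{proof}
Let $b_0=b(x(0))$, $\lambda=2b_0/\norm{G_1}$ and $\tau=\lambda/M$, with $M$ large.
Take $d=-MG_1^\top/\norm{G_1}$ on $[0,\tau]$, and $d=0$ afterwards. Then
$\norm{Z(t)-Z(t')}_\gamma\le M\min\{|t-t'|,\tau\}\le L|t-t'|^\alpha$, where
$L=\lambda^{1-\alpha}M^\alpha$.

As $M\to\infty$, we have $k(\tau)\xi(0)\to b_0$ and
$\int_0^\tau k(\tau-t)Gd\,dt\to-2b_0$. By \eqref{eq:pred}, $b(x(\tau))\ge0$ therefore
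forces $K(\tau)\operatorname{ess\,sup}v\ge b_0/2$ for large $M$. Since
$K(\tau)\le\tau^m/m!$, this gives $\operatorname{ess\,sup}v\ge cM^m$, which is the
claim.
\end{proof}

Nor can Corollary~\ref{cor:noise}(a) be extended to $\nu=1$.

\begin{prop}
Suppose that $h$ is bounded and $\norm{L_hb}\ge c$ on $\Co$. For every locally
Lipschitz state feedback on $\Co$ and every $x(0)\in\Co$, some $d\in L^1$ drives $b$
to zero in finite time.
\end{prop}

\begin{proof}
Let $\bar f=f+gu$ be the closed-loop drift, and put
\[
a=\frac{(L_hb)^\top}{\norm{L_hb}^2},\qquad
\mu=\frac1{2(1+\norm{\nabla b})(1+\norm{\bar f})}.
\]
Solve $dy/ds=\mu(y)\bar f(y)-h(y)a(y)$ in $\Co$ with $y(0)=x(0)$. The speed is
bounded and $db(y)/ds\le-1/2$. The maximal solution therefore ends at some
$s_*\le2b(x(0))$, where it converges to a point with $b=0$.

In the time $t=\int_0^s\mu(y)\,ds'\le s_*/2$, this path solves the closed-loop
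system with $d=-a/\mu$. Finally,
$\int\norm d\,dt=\int_0^{s_*}\norm a\,ds\le s_*/c$.
\end{proof}

\section{Analytical Example}

We return to the ACC model \eqref{eq:acc} in normalized units. Here $k(s)=(1,s)$,
and $\xi$ is affine and proper. We keep only the unmatched disturbance $d_u$, so
$G=(1,0)^\top$ and $\gamma\equiv1$. Prescribe the braking gain $U(M)=(2+M^3)/3$ for
$M\ge0$. Then $w_0(s)=\frac23(s^{-1/2}-s)$, so $U$ is admissible. By
Remark~\ref{rem:compute},
\[
H_0(\xi)=\min_{\tau\ge0}\Big\{\xi_1+\xi_2\tau+\frac{\tau^2}3-\frac43\sqrt\tau\Big\}.
\]
Use the filter \eqref{eq:filter} with $\Gamma$ from \eqref{eq:Gexp} and
$v_{\rm n}\le2/3$.

\medskip\noindent\textit{\textbf{Case 1. Bounded disturbances of unknown size.}}
Suppose that the vehicles start at equal speeds. The minimum is then attained at
$\tau=1$, and $H_0=\xi_1-1$. If $\xi_1(0)\ge1+\varepsilon$,
Theorem~\ref{thm:optimal} shows that the filter is safe for all time with
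$v\le(2+\norm{d_u}_\infty^3)/3$, whatever the size of $d_u$. If $\xi_1(0)<1$, no
causal controller has this property.

\medskip\noindent\textit{\textbf{Case 2. Unbounded disturbances.}}
By Corollary~\ref{cor:noise}, the same filter keeps $\xi_1>0$ for all time, from
any positive initial gap and at any closing speed. This holds for every
$d_u\in L^\nu_{\rm loc}$ with $\nu>1$, and almost surely when $d_u$ is white or
fractional Gaussian noise of any intensity. Theorem~2 of \cite{wxz} does not apply
to unbounded disturbances of these kinds, and for fixed parameters it excludes
sufficiently large closing speeds at each gap.

\section{Conclusion}

The implicit DRCBF replaces the recursion of reciprocal terms by one prediction and
one scalar equation. For uniform relative degree, it certifies every strictly safe
state on the interval of existence. With constant disturbance coefficients, it
attains the largest safe set compatible with an admissible gain, up to an
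arbitrarily small margin. With bounded coefficients, it also rejects disturbances
whose accumulated effect is only H\"older continuous. Exact optimality for
state-dependent coefficients, and the treatment of several simultaneous
constraints, are not settled here.

\end{document}
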